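# Analog Over-the-Air Learning Under Heavy-Tailed Interference: Second Moments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent over a wireless channel, where the server observes the sum of the agents' gradients perturbed by fading and by interference of infinite variance. Yang, Chen, Quek, and Poor bounded the $\alpha$-th moment of the error in a late round $k$ by an explicit multiple of $1/k^{\alpha-1}$. Their proof imports a Taylor-type inequality for the $\alpha$-norm, a contraction theorem for $\alpha$-positive definite matrices, and Chung's lemma. We give a short proof that needs none of them. The interference in their model is symmetric, so it can be frozen up to its signs. It is then centered and bounded in every round, and the textbook mean-square calculation applies. Averaging over the frozen values by Jensen's inequality finishes the proof. The argument gives the stated constant over the whole stated range of learning rates, because it proves the stronger rate $o(1/k^{\alpha-1})$. It also gives the sharp rate under exactly $\alpha$-stable interference, whose $\alpha$-th moment is infinite.

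## I. Introduction

We consider $N$ agents and an edge server that together minimize

$$
f(\boldsymbol w)=\frac1N\sum_{n=1}^N f_n(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^d. \tag{1}
$$

In analog over-the-air gradient descent (GD) [2], the agents transmit their gradients at the same time and the channel adds them up. The sum reaches the server with fading and interference, and the latter may have infinite variance.

The main result of Yang, Chen, Quek, and Poor [1, Theorem 1] is a convergence rate for this scheme. For $1<\alpha<2$ and learning rate $\eta_k=\theta/k$ with $\theta>\frac{\alpha-1}{\mu L}$, it reads

$$
\mathbb E\big[\|\boldsymbol w_k-\boldsymbol w^*\|_\alpha^\alpha\big]\le
\frac{4\theta^\alpha\Big(C+\dfrac{\sigma^\alpha G^\alpha d^{1-1/\alpha}}{N^{\alpha/2}}\Big)}{\mu\theta L-\alpha+1}\cdot\frac1{k^{\alpha-1}}. \tag{2}
$$

Here $\mu$ and $\sigma^2$ are the mean and variance of the fading, $G$ controls the gradients, $C$ bounds the $\alpha$-th moment of the interference, and $L$ is a curvature constant. This is a statement about large $k$. The proof in [1] ends by discarding higher-order terms, and (2) can fail at any prescribed round (Remark 1).

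The analysis in [1] is designed to avoid second moments. We show that second moments lead to a simpler proof.

### A. Main Contributions

- We prove (2) with its stated constant and its stated range of $\theta$. The proof expands one square, sums the resulting recursion, and applies Jensen's inequality. It relies on no external lemma.
- The same proof shows that the left side of (2) is $o(1/k^{\alpha-1})$. This needs only strong convexity and linear growth of the gradients, with no $\alpha$-positive definiteness.
- The moment hypothesis of [1] excludes exactly $\alpha$-stable interference. For that case we obtain a tail bound of the sharp order.

### B. Prior Art

The proof in [1] follows the approach of Krasulina [3] and Wang et al. [4]. It applies a Taylor-type inequality for $\|\cdot\|_\alpha^\alpha$ twice, once for the interference and once for the fading. It then linearizes the gradient, invokes a contraction theorem from [4], estimates the fading term in the $\alpha$-norm, and solves the recursion by Chung's lemma [5].

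The shortest related proof we know is that of Fatkhullin, Hübler, and Lan [6, Theorem 4.2]. It works in the Euclidean norm and avoids $\alpha$-positive definiteness, but it still imports a Taylor-type inequality, namely the Hölder smoothness of $\|\cdot\|^\alpha$. It is stated for one value of $\theta$, with a uniform moment bound on the whole stochastic gradient. Converting it to the $\alpha$-norm also puts a power of $d$ in front of $C$, so it does not give (2).

Later analyses use Hölder continuous gradients [7], averaged noise with auxiliary iterates [8], or a Taylor estimate for a smoothed potential [9]. The last of these separates small and large noise values and obtains a constant-step counterpart of the moment bound in our Corollary 1. The results in [4], [6], [7], [9] allow asymmetric noise. Our simplification comes from the symmetry that the model of [1] provides and its proof leaves unused.

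Our ingredients are classical. The mean-square recursion is the standard one for strongly convex stochastic approximation [10]. Freezing symmetric variables up to their signs is a standard device for independent sums [11], and the moment inequality it yields for such sums is that of von Bahr and Esseen [12]. The gain from $\mathcal O$ to $o$ parallels the theorem of Pyke and Root [13] on partial sums, and truncation is the usual way to obtain it. Our contribution is to apply the freezing to the entire nonlinear recursion.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\alpha$ for the $\alpha$-norm and its induced matrix norm. Table I collects the remaining notation. Section II describes the model, Section III states the results, and Section IV concludes. The main proofs are in the Appendix.

**Table I. Notation Summary**

| Notation | Definition |
|---|---|
| $\boldsymbol w^*$; $\Delta_k$ | Minimizer of $f$; the error $\boldsymbol w_k-\boldsymbol w^*$ |
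| $h_{n,k}$; $\boldsymbol\xi_k$ | Fading gain; interference |
| $r_k$; $\boldsymbol z_k$ | Random sign and frozen part in $\boldsymbol\xi_k=r_k\boldsymbol z_k$ |
| $\mathbb E_{\boldsymbol z}$ | Expectation with all the $\boldsymbol z_j$ held fixed |
| $X_k$; $V_k$ | $1+\Vert\boldsymbol z_k\Vert^2$; $\mathbb E_{\boldsymbol z}[\Vert\Delta_k\Vert^2]$ |

## II. System Model

### A. Setting

Agent $n$ holds a differentiable loss $f_n:\mathbb R^d\to\mathbb R$. The global loss (1) has minimizer $\boldsymbol w^*$, and training starts from a fixed point $\boldsymbol w_1$. Throughout, $1<\alpha<2$.

### B. Analog Over-the-Air Model Training

In round $k$, the server receives $\boldsymbol g_k$ and updates the model according to

$$
\boldsymbol g_k=\frac1N\sum_{n=1}^N h_{n,k}\nabla f_n(\boldsymbol w_k)+\boldsymbol\xi_k,
\qquad
\boldsymbol w_{k+1}=\boldsymbol w_k-\frac{\theta}{k}\,\boldsymbol g_k, \tag{3}
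$$

where $\theta>0$. The gains $h_{n,k}$ are independent and identically distributed (i.i.d.), with mean $\mu>0$ and variance $\sigma^2<\infty$.

### C. Heavy-Tailed Interference

As in [1], the vectors $\boldsymbol\xi_k$ are i.i.d., independent of the fading, and symmetric, meaning that $\boldsymbol\xi_k$ and $-\boldsymbol\xi_k$ have the same law.

In [1], the entries of $\boldsymbol\xi_k$ are further assumed both to be $\alpha$-stable and to have a finite $\alpha$-th moment. These two requirements conflict. A nondegenerate symmetric $\alpha$-stable variable $Z$ satisfies [14, Property 1.2.15]

$$
\lim_{t\to\infty}t^\alpha\,\mathbb P(|Z|>t)\in(0,\infty), \tag{4}
$$

so $\mathbb E[|Z|^\alpha]=\infty$. We therefore treat the two requirements separately. Theorem 1 assumes the moment bound, which is what (2) uses. Corollary 1 assumes exact stability instead.

## III. Convergence Analysis

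### A. Preliminaries

**Assumption 1.** *The function $f$ is $\gamma$-strongly convex for some $\gamma>0$.*

We use this only through its consequence

$$
\langle\nabla f(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle\ge\gamma\|\boldsymbol w-\boldsymbol w^*\|^2. \tag{5}
$$

**Assumption 2.** *For all $n$ and $\boldsymbol w$, we have $\|\nabla f_n(\boldsymbol w)\|^2\le G^2(1+\|\boldsymbol w-\boldsymbol w^*\|^2)$.*

**Assumption 3.** *For some $0<C<\infty$, we have $\mathbb E[\|\boldsymbol\xi_k\|_\alpha^\alpha]\le C$.*

All three follow from the hypotheses of [1]. Assumption 2 relaxes the bound $\|\nabla f_n\|\le G$ imposed there, which cannot hold on all of $\mathbb R^d$ together with (5). This conflict is well known [15]. The relaxed form holds for some $G$ whenever the local gradients are Lipschitz.

The constant $L>0$ in (2) is the contraction constant that [1] uses for the Hessian of the twice differentiable function $f$. Its defining property is that, at every $\boldsymbol w$,

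$$
\|\boldsymbol I-t\nabla^2f(\boldsymbol w)\|_\alpha^\alpha\le1-Lt
\quad\text{for all sufficiently small }t>0. \tag{6}
$$

Our first lemma only translates this constant into ordinary curvature.

**Lemma 1.** *If (6) holds, then Assumption 1 holds with $\gamma=L/\alpha$.*

*Proof.* Let $\nu$ be an eigenvalue of $\nabla^2f(\boldsymbol w)$. Convexity of $|\cdot|^\alpha$, together with (6) tested on an eigenvector, gives $1-\alpha t\nu\le|1-t\nu|^\alpha\le1-Lt$. Hence $\nu\ge L/\alpha$. ∎

### B. Convergence Rate of Analog Over-the-Air GD

By symmetry, the law of the training process is unchanged if we generate the interference as

$$
\boldsymbol\xi_k=r_k\boldsymbol z_k. \tag{7}
$$

Here each $\boldsymbol z_k$ has the law of $\boldsymbol\xi_1$, each $r_k$ is a fair sign in $\{-1,+1\}$, and all these variables are independent of one another and of the fading.

Let $\mathbb E_{\boldsymbol z}$ denote expectation over the signs and the fading, with the whole sequence $(\boldsymbol z_j)$ held fixed. Define

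$$
\Delta_k=\boldsymbol w_k-\boldsymbol w^*,\qquad
V_k=\mathbb E_{\boldsymbol z}\big[\|\Delta_k\|^2\big],\qquad
X_k=1+\|\boldsymbol z_k\|^2.
$$

Under $\mathbb E_{\boldsymbol z}$, the interference in round $k$ takes only the values $\pm\boldsymbol z_k$. The ordinary mean-square analysis then gives the following bound, with no moment assumption on the interference.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $0<c<\min\{1,2\mu\gamma\theta\}$. There is a constant $B$, depending neither on $(\boldsymbol z_j)$ nor on its law, such that*

$$
k^cV_k\le B\sum_{j=1}^k j^{c-2}X_j\qquad\text{for all }k\ge1. \tag{8}
$$

*Proof.* See Appendix A. ∎

Averaging the power $\alpha/2$ of (8) yields the main result.

**Theorem 1.** *Let Assumptions 2 and 3 hold.*

*(i) If Assumption 1 holds and $\theta>\frac{\alpha-1}{\mu\alpha\gamma}$, then*

$$
\lim_{k\to\infty}k^{\alpha-1}\,\mathbb E\big[\|\boldsymbol w_k-\boldsymbol w^*\|_\alpha^\alpha\big]=0. \tag{9}
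$$

*(ii) In particular, if $L$ satisfies (6) and $\theta>\frac{\alpha-1}{\mu L}$, then (2) holds for all sufficiently large $k$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The restriction to large $k$ is necessary. Take $d=N=1$, $f(w)=w^2/2$, $h_{1,k}=1$, $L=1$, and $\alpha-1<\theta<1$. Since $\sigma=0$, the right side of (2) involves neither $G$ nor $w_1$. However, $\mathbb E[w_k]=w_1\prod_{j<k}(1-\theta/j)$, so (2) fails at any given $k$ once $|w_1|$ is large enough.

**Remark 2.** The round from which Theorem 1 guarantees (2) depends on the problem data, including $\boldsymbol w_1$ and the law of the interference. The proof also gives a bound for every round, uniform over all laws allowed by Assumption 3. Setting $M=0$ in (13), with $\varepsilon$ as defined there, yields

$$
\mathbb E\big[\|\Delta_k\|^\alpha\big]\le\frac{B^{\alpha/2}(1+C)}{\varepsilon}\cdot\frac1{k^{\alpha-1}}\qquad\text{for all }k\ge1.
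$$

**Remark 3.** The dimension factor in (2) is derived in [1] from the inequality $\|\boldsymbol v\|_\alpha^\alpha\le d^{1-1/\alpha}\|\boldsymbol v\|^\alpha$. The all-ones vector violates it when $d\ge2$ and $\alpha<\sqrt2$, and the correct factor is $d^{1-\alpha/2}$. Theorem 1 shows that (2) is nevertheless valid with its printed constant.

Under exactly $\alpha$-stable interference, the left side of (2) is infinite for every $k\ge2$, because $\boldsymbol w_k$ contains an independent stable summand. Lemma 2 still applies and gives the corresponding tail bound.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\theta>\frac{\alpha-1}{\mu\alpha\gamma}$, and let the entries of $\boldsymbol\xi_k$ be symmetric $\alpha$-stable. There is a constant $D$ such that*

$$
\mathbb P\big(\|\boldsymbol w_k-\boldsymbol w^*\|>t\big)\le\frac{D}{t^\alpha k^{\alpha-1}}\qquad\text{for all }k\ge1,\ t>0. \tag{10}
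$$

*Consequently, $\mathbb E[\|\boldsymbol w_k-\boldsymbol w^*\|^p]=\mathcal O(k^{-p(\alpha-1)/\alpha})$ for every $0<p<\alpha$.*

*Proof.* See Appendix C. ∎

**Remark 4.** These orders are attained. For $f_n(\boldsymbol w)=\|\boldsymbol w\|^2/2$ and $h_{n,k}=\theta=1$, we have $\boldsymbol w_{k+1}=-\frac1k\sum_{j\le k}\boldsymbol\xi_j$. With i.i.d. symmetric $\alpha$-stable entries, this vector has the law of $k^{-(\alpha-1)/\alpha}\boldsymbol\xi_1$.

## IV. Conclusion

We have derived the main convergence theorem of [1] from the classical mean-square recursion. Once the interference is frozen up to its signs, the heavy tails play no role in the dynamics. They enter only at the end, through a weighted sum of nonnegative scalars. The momentum and generalization results of [1] are separate statements and are not treated here.

## Appendix

### A. Proof of Lemma 2

Fix $(\boldsymbol z_j)$. The iterate $\boldsymbol w_k$ depends only on the signs and gains of earlier rounds, so it is independent of $r_k$ and of the $h_{n,k}$. Hence $\mathbb E_{\boldsymbol z}[\boldsymbol g_k\mid\boldsymbol w_k]=\mu\nabla f(\boldsymbol w_k)$. With $K=1+(\mu^2+\sigma^2)G^2$, we also have

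$$
\mathbb E_{\boldsymbol z}\big[\|\boldsymbol g_k\|^2\mid\boldsymbol w_k\big]
\overset{(a)}{\le}\frac{\mu^2+\sigma^2}{N}\sum_{n=1}^N\|\nabla f_n(\boldsymbol w_k)\|^2+\|\boldsymbol z_k\|^2
\overset{(b)}{\le}K\big(\|\Delta_k\|^2+X_k\big).
$$

In (a), the cross term with $r_k\boldsymbol z_k$ has mean zero, and convexity of $\|\cdot\|^2$ is applied to the average over the agents. Step (b) is Assumption 2.

Expanding $\|\Delta_k-\frac\theta k\boldsymbol g_k\|^2$ and using (5) gives

$$
V_{k+1}\le\Big(1-\frac{2\mu\gamma\theta}{k}+\frac{K\theta^2}{k^2}\Big)V_k+\frac{K\theta^2}{k^2}X_k. \tag{11}
$$

In particular, every $V_k$ is finite by induction. Multiply (11) by $(k+1)^c$ and use $(k+1)^c\le2k^c$ in the last term. This yields

$$
(k+1)^cV_{k+1}\le q_k\,k^cV_k+2K\theta^2k^{c-2}X_k,
$$

where

$$
q_k=\Big(1+\frac1k\Big)^c\Big(1-\frac{2\mu\gamma\theta}{k}+\frac{K\theta^2}{k^2}\Big)
=1-\frac{2\mu\gamma\theta-c}{k}+\mathcal O(k^{-2}).
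$$

Since $c<2\mu\gamma\theta$, only finitely many $q_k$ exceed $1$, so $P=\prod_{k\ge1}\max\{1,q_k\}$ is finite. Iterating, we obtain

$$
k^cV_k\le P\Big(\|\Delta_1\|^2+2K\theta^2\sum_{j<k}j^{c-2}X_j\Big).
$$

The sum in (8) is at least $X_1\ge1$, so (8) holds with $B=P(\|\Delta_1\|^2+2K\theta^2)$. ∎

### B. Proof of Theorem 1

(i) The conditions on $\alpha$ and $\theta$ allow us to fix $c$ with $2-\frac2\alpha<c<\min\{1,2\mu\gamma\theta\}$. Put $\varepsilon=\frac{c\alpha}{2}-\alpha+1\in(0,1)$. Then

$$
S:=\sum_{j\ge1}j^{c-2}<\infty,
\qquad
\sum_{j=1}^kj^{(c-2)\alpha/2}=\sum_{j=1}^kj^{\varepsilon-1}\le\frac{k^\varepsilon}{\varepsilon}. \tag{12}
$$

For $M\ge0$, let $T(M)=\mathbb E[X_1^{\alpha/2}\mathbf 1\{X_1>M\}]$. Since $X_1^{\alpha/2}\le1+\|\boldsymbol z_1\|_\alpha^\alpha$, Assumption 3 gives $T(0)\le1+C$. Hence $T(M)\to0$ as $M\to\infty$.

In the sum in (8), the terms with $X_j\le M$ add up to at most $MS$. Therefore

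$$
\begin{aligned}
k^{\alpha-1}\,\mathbb E\big[\|\Delta_k\|^\alpha\big]
&\overset{(a)}{\le}k^{-\varepsilon}\,\mathbb E\big[(k^cV_k)^{\alpha/2}\big]\\
&\le B^{\alpha/2}k^{-\varepsilon}\,\mathbb E\Big[\Big(MS+\sum_{j=1}^kj^{c-2}X_j\mathbf 1\{X_j>M\}\Big)^{\alpha/2}\Big]\\
&\overset{(b)}{\le}B^{\alpha/2}\Big(\frac{(MS)^{\alpha/2}}{k^\varepsilon}+\frac{T(M)}{\varepsilon}\Big).
\end{aligned} \tag{13}
$$

Here (a) is Jensen's inequality under $\mathbb E_{\boldsymbol z}$. Step (b) uses $(x+y)^{\alpha/2}\le x^{\alpha/2}+y^{\alpha/2}$ for $x,y\ge0$, followed by (12).

Let $k\to\infty$ and then $M\to\infty$. Since $\|\Delta_k\|_\alpha^\alpha\le d\,\|\Delta_k\|^\alpha$, this proves (9).

(ii) By Lemma 1 we may take $\gamma=L/\alpha$, and the condition in (i) becomes $\theta>\frac{\alpha-1}{\mu L}$. The coefficient of $1/k^{\alpha-1}$ in (2) is a positive constant, so (9) implies (2) for all sufficiently large $k$. ∎

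### C. Proof of Corollary 1

Choose $c$ and $\varepsilon$ as in Appendix B. By (4) and a union bound over the coordinates, there is a constant $A$ with $\mathbb P(X_1>x)\le Ax^{-\alpha/2}$ for all $x>0$. For every $a>0$, it follows that

$$
\mathbb E\big[\min\{1,aX_1\}\big]=\int_0^1\mathbb P(aX_1>u)\,du\le\frac{A\,a^{\alpha/2}}{1-\alpha/2}. \tag{14}
$$

Consequently,

$$
\begin{aligned}
\mathbb P(\|\Delta_k\|>t)
&\overset{(a)}{\le}\mathbb E\big[\min\{1,V_k/t^2\}\big]
\overset{(b)}{\le}\sum_{j=1}^k\mathbb E\Big[\min\Big\{1,\frac{Bj^{c-2}X_j}{k^ct^2}\Big\}\Big]\\
&\overset{(c)}{\le}\frac{AB^{\alpha/2}}{(1-\alpha/2)\,\varepsilon}\cdot\frac1{t^\alpha k^{\alpha-1}}.
\end{aligned}
$$

Here (a) is Markov's inequality under $\mathbb E_{\boldsymbol z}$, (b) follows from (8) and the subadditivity of $\min\{1,\cdot\}$ on $[0,\infty)$, and (c) follows from (14) and (12). This proves (10).

Finally, (10) says that $Y_k=k^{(\alpha-1)/\alpha}\|\Delta_k\|$ satisfies $\mathbb P(Y_k>t)\le\min\{1,Dt^{-\alpha}\}$ for every $k$. Integrating against $p\,t^{p-1}\,dt$ gives $\sup_k\mathbb E[Y_k^p]<\infty$ for $0<p<\alpha$. ∎
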